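# The Memory–Regret Trade-off in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets a policy optimization agent with $d$ parameters reach $\widetilde O(\sqrt{dT})$ regret over $T$ episodes, at the price of storing its whole history. We prove that this price is unavoidable. For Gaussian hyperpolicies, and for one-step linear-Gaussian policies, the minimax regret with $S$ bits of memory is
$$T^{1\pm o(1)}\min\Big\{1,\sqrt{d/N}\Big\},\qquad N=\min\{T,\;S/(m+1)\},$$
where $m$ is the number of random coordinates per episode that the agent cannot regenerate. Hence no summary of the past is substantially better than a replay buffer of the same size. The result holds for $d\le T\le\exp(d^{o(1)})$, and for hyperpolicies we show that it fails beyond this range. It includes $m=0$: an agent that rereads all past randomness for free still needs $T^{1-o(1)}$ bits to reach the optimal regret. The proof rests on a general memory lower bound for weak signals that does not require the learner to forget its inputs.

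## 1. Introduction

In online Policy Optimization (PO), an agent runs one parametric policy per episode and competes with the best policy of its class. Papini et al. (2019) observed that, when policies are stochastic, importance weighting turns each episode into evidence about all of them. Their algorithm, OPTIMIST, comes with a $\widetilde O(\sqrt{dT})$ regret bound against the global optimum, under conditions that a designer can enforce on the policy class.

OPTIMIST uses $O(Td)$ space. This is unusual for a bandit algorithm. A constant number of words suffices for nearly optimal regret with finitely many arms (Liau et al., 2018), and $O(d^2)$ numbers suffice for linear bandits (Abbasi-Yadkori et al., 2011). One may therefore hope to replace the stored episodes by a summary, such as a sketch, a covariance matrix or a learned critic.

Parameter-based PO gives a further reason for hope. There the agent draws its own perturbations, so it can regenerate them from a seed, as evolution strategies do (Salimans et al., 2017). The memory lower bounds that follow Raz (2016) charge the learner for remembering high-entropy inputs. They do not cover an agent that gets those inputs back for free.

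In this work, we determine how regret depends on memory. A buffer of $S$ bits holds about $N$ episodes, each consisting of a return and $m$ coordinates that cannot be regenerated. Importance sampling on that buffer loses about $\sqrt{d/N}$ per episode. Our main result, Theorem 3, shows that no agent improves on this by a polynomial factor in $T$, whatever it stores and however much it computes. Once the buffer is full, further experience is essentially worthless in the worst case.

Section 2 gives the background, and Section 3 presents the general lower bound. Section 4 formalizes the PO problems. The algorithms appear in Section 5 and the regret bounds in Section 6. Section 7 discusses earlier work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Policy optimization

We use the bandit formulation of Papini et al. (2019), with random payoffs. Playing an arm $x\in\mathcal X$ produces an outcome $z\sim p_x$ and a payoff $f\in[0,1]$. The densities $p_x$ are known. The law of $f$ given $z$ is unknown and does not depend on $x$. With $\mu(x)$ the expected payoff of arm $x$,
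$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X}\mu(x)-\mu(x_t)\Big).$$

### 2.2. Importance sampling

Let $w_{x'/x}=p_{x'}/p_x$, and let $d_2(p_{x'}\|p_x)=\mathbb E_{p_x}w_{x'/x}^2$ be the exponentiated Rényi divergence. Given $n$ independent episodes from arm $x$ and a parameter $L\ge1$, the truncated estimator is
$$\breve\mu(x')=\frac1n\sum_{i=1}^n\min\Big\{\sqrt{n/L},\;w_{x'/x}(z_i)\Big\}f_i.\tag{1}$$
The following is a variant of Theorem 1 of Papini et al. (2019).

**Lemma 1.** *If $d_2(p_{x'}\|p_x)\le2$, then $|\breve\mu(x')-\mu(x')|\le5\sqrt{L/n}$ with probability at least $1-2e^{-L}$.*

### 2.3. Bounded memory

Write the outcome as a known function $z_t=z(x_t,\omega_t,\zeta_t)$, where $(\omega_t)$ and $(\zeta_t)$ are independent i.i.d. sequences. The *persistent* noise $\omega_t$ can be reread for free once it has been drawn. The *volatile* noise $\zeta_t$ is visible only during episode $t$.

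An *$S$-bit agent* has states $s_t\in\{0,1\}^S$, with $s_0$ fixed, and follows
$$x_t=\chi_t(s_{t-1},\omega_{<t}),\qquad s_t=\Psi_t(s_{t-1},\omega_{\le t},\zeta_t,f_t).$$
The maps $\chi_t,\Psi_t$ are arbitrary measurable functions, which may also depend on a free, independent random string. Computation within an episode is unrestricted. We always take $S\ge1$.

## 3. Learning Weak Signals with Bounded Memory

In this section, the arms and outcome distributions are arbitrary. A *key* $\kappa$ is drawn uniformly from a finite set $\mathcal K$ and selects a signal $g_\kappa(z)\in[-1,1]$. The payoff is $f_t=(1+b_t)/2$, where the sign $b_t\in\{\pm1\}$ has conditional mean $\rho g_\kappa(z_t)$ and $0<\rho\le1/2$.

Our first assumption says that about $\ell$ nats of knowledge of the key do not help to predict a fresh signal.

**Assumption 1.** *For every arm $x$ and every $w:\mathcal K\to[-e^\ell,e^\ell]$ with $\mathbb E_\kappa|w|\le1$,*
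$$\mathbb E_{z\sim p_x}\big|\mathbb E_\kappa[w(\kappa)g_\kappa(z)]\big|\le\delta.$$

The second is needed only when there is volatile noise. It says that the signal carries a mask about which an $M$-nat description of that noise reveals almost nothing.

**Assumption 2.** *We have $\mathcal K=\mathcal U\times\mathcal I$ and $g_{(u,I)}(z)=g'_u(x,\omega)\,h_I(x,\omega,\zeta)$, with both factors in $[-1,1]$. Moreover $M\ge2\log T$, and for all $x,\omega$ and all functions $\nu(\zeta)$ with $|\nu|\le e^M$ and $\mathbb E_\zeta|\nu|\le1$,*
$$\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\big(\mathbb E_\zeta[\nu\, h_I]\big)^2\le T^{-7}.$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds for $T\ge C_\epsilon$. Suppose that either*

*(I) there is no volatile noise, in which case we set $M=|\mathcal I|=1$, or*

*(II) Assumption 2 holds.*

*Let $\lambda=2+3\rho^2T^{3\epsilon}\lceil S/M\rceil$. If Assumption 1 holds with $\ell\ge C_\epsilon\lambda$ and $\delta\le T^{-C_\epsilon}/|\mathcal I|$, then for every $S$-bit agent and every $t\le T$:*

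*(a) $\mathbb E\,g_\kappa(z_t)\le2/T$;*

*(b) any guess of $\kappa$ computed from $(s_t,\omega_{\le t})$ is correct with probability at most $1/T+e^\lambda/|\mathcal K|$.*

An episode carries $O(\rho^2)$ nats about the key. The theorem thus says that the memory is worth about $S/M$ episodes, even after many more have been observed.

The proof weighs each episode by its influence on a later memory state. The squared weights sum to roughly $S/M$ at most. We bound the log-likelihood ratio of that state by a weighted sum of centered scores, and we show that this sum has square-root cancellation. The difficulty is that the weights depend on the future, so the sum is not a martingale. However, each term in a fixed moment of the sum involves only a few past states. Those states together know too little about the key to predict the next signal.

Case (I) already has a consequence for noisy parity learning.

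**Corollary 1.** *Let $\kappa$ and $\omega_t$ be uniform in $\{0,1\}^d$, and let $g_\kappa=(-1)^{\langle\kappa,\omega\rangle}$. For every $\epsilon\in(0,1)$ there is $c>0$ such that, if $1/c\le T\le2^{cd}$, recovering $\kappa$ with probability $1/2$ requires $S\ge cd/(\rho^2T^{3\epsilon})$, even though all past inputs can be reread.*

Storing $O(d/\rho^2)$ labels is sufficient, so this is tight up to the factor $T^{3\epsilon}$.

## 4. Problem Formalization

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le1/4\}$ and $\gamma_t\sim\mathcal N(0,I_d)$. We study one problem from each PO paradigm.

**(P) Parameter-based.** The arm is the mean of a Gaussian hyperpolicy (Sehnke et al., 2008). The outcome is the policy parameter $\theta_t=x_t+\gamma_t$, and the payoff is the return of that policy. Every payoff law arises from a task with a single decision, in which the policy plays the action $\theta_t$.

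**(A) Action-based.** Episodes have one step. The state is $\gamma_t$, and the action is $a_t=\langle x_t,\gamma_t\rangle+\gamma^0_t$, with independent $\gamma_t^0\sim\mathcal N(0,1)$. The outcome is $(\gamma_t,a_t)$.

In both problems, the first $m\in\{0,\dots,d\}$ coordinates of $\gamma_t$ are volatile and all other noise is persistent. The usual streaming model corresponds to $m=d$. In (P), the case $m=0$ gives the agent an ideal seed at no cost.

With $\Delta=x'-x$, the log-weights in (P) and (A) are, respectively,
$$\langle\Delta,\gamma\rangle-\tfrac12\|\Delta\|^2\qquad\text{and}\qquad\gamma^0\langle\Delta,\gamma\rangle-\tfrac12\langle\Delta,\gamma\rangle^2.\tag{2}$$
The divergences $d_2$ equal $e^{\|\Delta\|^2}$ and $(1-2\|\Delta\|^2)^{-1/2}$, and both are at most $2$. Pinsker's inequality gives $|\mu(x')-\mu(x)|\le\|\Delta\|/2$. So the assumptions of Papini et al. (2019) hold with absolute constants.

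For either problem, let $\mathfrak R$ be the infimum over $S$-bit agents of the supremum over payoff laws of $\mathbb E\,\mathrm{Regret}(T)$. We write
$$N=\min\{T,\;S/(m+1)\}.$$

## 5. Algorithms

Since every arm is informative about all the others, no exploration bonus is needed. Let $\widetilde{\mathcal X}$ be a $1/T$-net of $\mathcal X$ with at most $T^d$ points, and let $L=\log(2T^{d+1})$.

---
**Algorithm 1** ARCHIVIST

1. **Input:** buffer capacity $n_{\max}$, initial arm $x\in\widetilde{\mathcal X}$
2. **for** $n=1,2,4,\dots$ with $n\le n_{\max}$ **do**
3. &emsp;Empty the buffer and play $x$ for $n$ episodes
4. &emsp;Store the payoffs and the volatile coordinates, clipped to $[-T,T]$ and rounded to multiples of $T^{-6}$
5. &emsp;Replace $x$ by a maximizer of (1) over $\widetilde{\mathcal X}$
6. **end for**
7. Play $x$ in all remaining episodes

---

For very long horizons in (P), a variant that we call ARCHIVIST 2 compresses most episodes into moments. The Hermite expansion writes the weight as $\sum_{j\ge0}w_j$. Here the $w_j$ are orthogonal polynomials of degree $j$ in $\gamma$, with $\mathbb Ew_j^2=\|\Delta\|^{2j}/j!$. Given $K\ge1$, we split this sum as $w_{<K}+w_{\ge K}$.

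ARCHIVIST 2 doubles its epochs until time $T$. An epoch of length $n$ provides $G=\lceil8L\rceil$ groups of $n_0=\lfloor n/G\rfloor$ episodes. If $n_0=0$, the arm is left unchanged. Otherwise, for each group the algorithm keeps:

- the sums of $f_t\gamma_t^\alpha$ over the group, for all monomials $\gamma^\alpha$ of degree less than $K$;
- the first $\lceil n_0/K!\rceil$ episodes.

The sums give an empirical mean of $fw_{<K}$, and the stored episodes give one of $fw_{\ge K}$. The next arm maximizes over $\widetilde{\mathcal X}$ the sum of the two medians across groups. We make no claim of computational efficiency for either algorithm.

## 6. Regret Analysis

### 6.1. Upper bound

**Theorem 2.** *There is an absolute constant $C$ such that, in (P) and in (A), for $T\ge\max\{d,2\}$ and all $m,S$,*
$$\mathfrak R\le C\,T\log T\,\min\Big\{1,\sqrt{d/N}\Big\}.$$

### 6.2. Lower bound

We now state our main result.

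**Theorem 3.** *For every $\eta\in(0,1)$ there are $c>0$ and $d_0$ such that, in (P) and in (A), for $d\ge d_0$, $d\le T\le\exp(d^c)$ and all $m,S$,*
$$\mathfrak R\ge T^{1-\eta}\min\Big\{1,\sqrt{d/N}\Big\}.$$

When $m=d$, an agent with $\widetilde O(d^2)$ bits has regret $T^{1-o(1)}$ for $\log T=d^{o(1)}$. That is enough memory for a full covariance or curvature matrix. Even when $m=0$, no agent with $\mathrm{poly}(d,\log T)$ bits can guarantee regret $\mathrm{poly}(d)\,T^{0.99}$, as one sees by taking $T$ to be a large power of $d$.

Theorems 2 and 3 together give the memory needed to match the rate of OPTIMIST.

**Corollary 2.** *Let $d\to\infty$ with $T\ge d^2$ and $\log T=d^{o(1)}$. Regret $T^{o(1)}\sqrt{dT}$ is attainable if and only if $S\ge(m+1)\,T^{1-o(1)}$.*

### 6.3. Long horizons

**Theorem 4.** *In (P), for $T\ge\max\{d,2\}$ and all $m,K$, ARCHIVIST 2 has expected regret $O(\sqrt{dT\log T})$ and uses*
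$$\mathrm{poly}(d,K,\log T)\left[\binom{d+K}{K}+\frac T{K!}\right]$$
*bits. If $\log T=d^\alpha$ for a fixed $\alpha\in(0,1]$, a suitable $K$ makes this $T^{1-\alpha+o(1)}$.*

The condition $\log T=d^{o(1)}$ in Corollary 2 therefore cannot be relaxed to any fixed power of $d$. Likewise, the factor $T^{-\eta}$ in Theorem 3 cannot be made polylogarithmic throughout the stated range.

## 7. Related Works

**Policy Optimization.** Metelli et al. (2021) named the setting of Papini et al. (2019) *mediator feedback* and proved instance-dependent bounds. Eldowa et al. (2024) bounded the regret through an information capacity of the policy set. These works do not restrict memory. Our Algorithm 1 combines the truncated estimator with standard doubling, and serves to show that the lower bound is tight.

**Memory-Bounded Learning.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many samples, as conjectured by Steinhardt et al. (2016). Raz (2017) and Garg et al. (2018) extended this to general classes. From them we take the idea of discarding paths on which a posterior becomes too large.

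For parities with label correlation $\rho$, Garg et al. (2021) proved an $\Omega(d^2/\rho)$ memory bound and conjectured $\Omega(d^2/\rho^2)$. Two recent preprints prove the conjecture (arXiv:2612.49123; arXiv:2612.50783). Their bounds are sharp up to constants, and Theorem 1 does not recover them. They concern learners that lose each input once it has passed. To our knowledge, the case of inputs that can be reread, wholly or in part, is new.

**Hidden Gaussian Directions.** Hiding a direction by matching Gaussian moments is due to Diakonikolas et al. (2017). Dudeja and Hsu (2024) proved memory–sample trade-offs for such models, and arXiv:2612.42591 obtains nearly quadratic memory bounds. The memory required by Theorem 3 keeps growing with the horizon, beyond any fixed polynomial in $d$. Our mask uses hypercontractivity as Gavinsky et al. (2007) did for one-way communication.

## 8. Conclusion

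We have determined the minimax regret of memory-bounded policy optimization with Gaussian exploration, up to $T^{o(1)}$, for horizons up to $\exp(d^{o(1)})$. In the worst case, a replay buffer is essentially the best use of memory. Regenerating the noise saves the cost of the inputs, but not that of the returns. The exact trade-off for longer horizons remains open. So does the trade-off for agents that may correlate their perturbations across episodes or inspect them in advance.

## A. Hard Instances for the Gaussian Problems

Fix $\epsilon\in(0,1/6)$, take $C_\epsilon$ from Theorem 1, and set
$$R_0=\lceil8/\epsilon^2\rceil,\quad c_1=2(C_\epsilon+R_0)+1,\quad c=\frac{\epsilon^2}{5c_1},\quad K=\left\lceil\frac{4c_1\log T}{\epsilon\log d}\right\rceil.$$
Assume that $d\le T\le\exp(d^c)$ and that $d$ is large in terms of $\epsilon$.

The Hermite function
$$H(y)=\frac{(-1)^K}{\sqrt{2^KK!}}\;e^{y^2/2}\frac{\mathrm d^K}{\mathrm dy^K}e^{-y^2}$$
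satisfies $|H|\le1$ (Indritz, 1961). For $Z\sim\mathcal N(0,1)$ and complex $t$, integrating by parts $K$ times gives
$$\mathbb E[H(Z)e^{tZ}]=\frac{t^Ke^{t^2/4}}{\sqrt{2^{K+1}K!}}.\tag{3}$$
In particular, $H(Z)$ is orthogonal to all polynomials in $Z$ of degree less than $K$.

Let $v$ denote $\theta$ in (P) and the state in (A). Let $v'$ be its first $m'=\min\{m,\lfloor d/2\rfloor\}$ coordinates, and $v''$ its last $d''=\lceil d/2\rceil$ coordinates. A key is a pair $(u,I)$, with $u\in\{\pm1/\sqrt{d''}\}^{d''}$ and $I$ an $R$-element subset of $\{1,\dots,m'\}$. Its signal is
$$g_{(u,I)}(z)=H(\langle u,v''\rangle)\cdot\varphi\prod_{i\in I}\operatorname{sgn}(v_i),$$
where $\varphi=1$ in (P) and $\varphi=\cos(a-(K+R)\pi/2)$ in (A). We use two families.

- In the *plain* family, $R=0$ and all noise is declared persistent.
- In the *masked* family, which requires $m'\ge T^\epsilon$, we take $R=R_0$ and keep only the first $m'$ coordinates volatile.

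Declaring more noise persistent can only help the agent.

**Lemma 2.** *Both families satisfy Assumption 1 with $\ell=d^{1-\epsilon}$ and $\delta=T^{-C_\epsilon-R_0}\le T^{-C_\epsilon}/|\mathcal I|$.*

*Proof.* Let $v\sim\mathcal N(0,I_d)$. The Hermite expansion of $H$ starts at degree $K$, so Mehler's formula gives
$$\big|\mathbb E[H(\langle u,v''\rangle)H(\langle\tilde u,v''\rangle)]\big|\le|\langle u,\tilde u\rangle|^K.$$
The sign factors depend on $v'$, which is independent of $v''$. In (P) we change measure to $\mathcal N(0,I_d)$ using $d_2\le2$, and in (A) we use $|\varphi|\le1$. By Cauchy–Schwarz, the square of the left side of Assumption 1 is at most
$$2\,\mathbb E_{\kappa,\tilde\kappa}\big[|w(\kappa)w(\tilde\kappa)|\,|\langle u,\tilde u\rangle|^K\big]\le2d^{-\epsilon K/4}+4\exp\big(2\ell-d^{1-\epsilon/2}/4\big).$$
Here we split at $|\langle u,\tilde u\rangle|=d^{-\epsilon/4}$ and applied Hoeffding's inequality. For large $d$, the right side is at most $2T^{-c_1}+e^{-\sqrt d}\le3T^{-c_1}\le\delta^2$. Finally, $|\mathcal I|\le d^{R_0}\le T^{R_0}$. ∎

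**Lemma 3.** *The masked family satisfies Assumption 2 with $M=(m')^{1-\epsilon}$.*

*Proof.* Take $g'_u=H(\langle u,v''\rangle)$ and $h_I=\varphi\prod_{i\in I}\operatorname{sgn}(v_i)$. For large $d$, we have $M\ge T^{\epsilon/2}\ge2\log T$.

Fix $x,\omega,\nu$. Absorb into $\nu$ the density of the mean shift in (P), or the factor $\varphi$ in (A). This gives a function $F$, independent of $I$, such that
$$\mathbb E_\zeta[\nu h_I]=\mathbb E_{v'\sim\mathcal N(0,I_{m'})}\Big[F(v')\prod_{i\in I}\operatorname{sgn}(v_i)\Big]=:\widehat F(I),\qquad\mathbb E|F|\le1,\quad\mathbb EF^2\le2e^{2M}.$$
For $p=1+1/M$, Hölder's inequality gives $\mathbb E|F|^p\le(2e^{2M})^{1/M}\le e^3$.

The inequality of Bonami (1970) states that $\sum_I(p-1)^{|I|}\widehat F(I)^2\le\|F\|_p^2$ for functions of independent uniform signs and $1\le p\le2$. Applying it to the conditional expectation of $F$ given the signs of $v'$ yields
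$$\binom{m'}{R}^{-1}\sum_{|I|=R}\widehat F(I)^2\le e^6\Big(\frac{RM}{m'}\Big)^R\le e^6R^R\,T^{-\epsilon^2R}\le T^{-7}.\qquad∎$$

**Lemma 4.** *In both families, every key has an arm $x$ with $\mathbb E_{z\sim p_x}g_\kappa(z)\ge T^{-2\epsilon}$.*

*Proof.* Let $x$ equal $u/8$ on the last $d''$ coordinates, $1/(8\sqrt R)$ on $I$, and zero elsewhere. Then $\|x\|\le1/4$. The expectation factorizes, after writing the cosine in (A) as a real part. By (3), with $t=1/8$ in (P) and $t=\mathrm i/8$ in (A), it equals
$$\frac{8^{-K}e^{-1/256}}{\sqrt{2^{K+1}K!}}\;c_R\;\ge\;\frac{c_R}{2}\,(128K)^{-K/2}.$$
Here $c_R=\big(\mathbb E\operatorname{sgn}(Z+\tfrac1{8\sqrt R})\big)^R$ in (P) and $c_R=e^{-1/2}\big(\mathbb E\sin\tfrac{|Z|}{8\sqrt R}\big)^R$ in (A), with the powers read as $1$ when $R=0$. Both are positive and depend only on $R$.

For large $d$, we have $K\le5c_1\log T/(\epsilon\log d)$ and $128K\le d^{2c}$. Hence $(128K)^{K/2}\le d^{cK}\le T^\epsilon$, and also $c_R/2\ge T^{-\epsilon}$. ∎

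## B. Proofs

### B.1. Proof of Lemma 1

Let $\bar w=\sqrt{n/L}$. The bias is at most $\mathbb E(w-\bar w)_+\le\mathbb Ew^2/\bar w\le2\sqrt{L/n}$. The summands lie in $[0,\bar w]$ and have variance at most $2$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ the deviation from the mean is at most $\sqrt{4L/n}+2\bar wL/(3n)\le3\sqrt{L/n}$. ∎

### B.2. Proof of Theorem 1

We may fix the agent's random string. Choose an even integer $p\ge5/\epsilon$ and an integer $J\ge(p+6)/\epsilon$. Take $C_\epsilon\ge3J$ large enough that every estimate below stated for large $T$ holds when $T\ge C_\epsilon$. Put
$$B=T^\epsilon\lceil S/M\rceil.$$

**Reference measure.** Let $P$ be the true law. Let $Q$ be the law under which the signs $b_t$ are fair coins, so that $\kappa$ is independent of the whole run. In this subsection, $\mathbb E$ denotes expectation under $Q$. Put
$$y_t=(\zeta_t,b_t),\qquad\phi_t=b_tg_\kappa(z_t),\qquad\Lambda_j=\prod_{t\le j}(1+\rho\phi_t).$$
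On events determined by $\kappa$ and the first $j$ episodes, $P$ has density $\Lambda_j$ with respect to $Q$.

Under $Q$, given the sequence $\omega$, the states form a Markov chain driven by the i.i.d. variables $y_t$. Let $q_{t,n}(s,s')$ be its probability of moving from $s$ at time $t$ to $s'$ at time $n$. This depends on $\omega$ only through $\omega_{\le n}$.

**Influence of an episode.** Fix an end time $n$ and a target state $s'$. For $t\le n$, define
$$r_t(y)=\frac{q_{t,n}\big(\Psi_t(s_{t-1},\omega_{\le t},y),\,s'\big)}{q_{t-1,n}(s_{t-1},s')},$$
with $r_t\equiv1$ if the denominator vanishes. Then $\mathbb E_yr_t(y)=1$, and $q_{t,n}(s_t,s')=r_t(y_t)\,q_{t-1,n}(s_{t-1},s')$ almost surely.

In case (I), set
$$\beta_t=r_t(y_t)-1,\qquad\xi_t=0.$$
Here $y_t$ is a single fair sign, so $\beta_t=c_tb_t$ for some $c_t\in[-1,1]$ determined by $(\omega,s_{t-1},s')$.

In case (II), set
$$\beta_t=\mathbf 1\{r_t(y_t)>e^M\},\qquad\xi_t=\mathbb E_{y=(\zeta,b)}\big[r_t(y)\,\mathbf 1\{r_t(y)\le e^M\}\,b\,h_I(x_t,\omega_t,\zeta)\big].$$

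In both cases, put $X_t=\beta_t\phi_t/(1+\rho\phi_t)$. Then
$$|X_t|\le2,\qquad(1+\rho\phi_t)X_t=\beta_t\phi_t,\qquad(1+\rho\phi_t)X_t^2\le2\beta_t^2.\tag{4}$$

Unless we say that the target is fixed, we substitute $s'=s_n$. Then $\beta_t$ is a function of $(\omega_{\le n},s_{t-1},y_t,s_n)$ and does not involve the key.

**Good events.** For $0\le i<n\le T$, let $G_{i,n}$ be the event that the quantities defined with end time $n$ satisfy
$$\sum_{i<t\le n}\beta_t^2\le B,\qquad\sum_{i<t\le n}X_t\le T^\epsilon\sqrt B,\qquad\max_{i<t\le n}|\xi_t|\le\frac1T.$$
This event is determined by $\kappa$, $\omega_{\le n}$, $s_i$ and $y_{i+1},\dots,y_n$. Let $A_j=\bigcap_{i<n\le j}G_{i,n}$, with $A_0$ the sure event.

**Lemma 5.** *For every end time $n$, $\;\mathbb E\big(B^{-1}\sum_{t\le n}\beta_t^2\big)^J\le(24J)^JT^{-\epsilon J}$.*

*Proof.* Let $Y=\frac M8\sum_{t\le n}\beta_t^2$. Condition on $\omega$ and fix the target $s'$.

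In case (I), $\mathbb E_b\sqrt{1+c_tb}\le e^{-c_t^2/8}$. Hence $\sqrt{q_{t,n}(s_t,s')}\,\exp\big(\frac18\sum_{t'\le t}\beta_{t'}^2\big)$ is a supermartingale, and $\mathbb E[e^Y\mathbf 1\{s_n=s'\}]\le1$.

In case (II), Markov's inequality bounds the conditional probability of $\beta_t=1$ by $e^{-M}$. Hence $\mathbb Ee^Y\le(1+e^{-M/2})^T\le e$.

Summing over $s'$ shows that, with target $s_n$, $\mathbb Ee^Y\le e^{S+1}$. So $Q(Y>S+1+y)\le e^{-y}$, and $\|Y\|_J\le S+1+J\le3JS$. It remains to note that $B^{-1}\sum_t\beta_t^2\le8Y/(ST^\epsilon)$. ∎

**Lemma 6.** *Fix $\kappa$, $\omega$, times $i<n$ and states $s,s'$. For the chain started at $s_i=s$,*
$$\mathbb E\Big[\mathbf 1_{G_{i,n}}\mathbf 1\{s_n=s'\}\prod_{i<t\le n}(1+\rho\phi_t)\Big]\le e^\lambda\,q_{i,n}(s,s').$$

*Proof.* Fix the target $s'$, and let
$$D_t=(1+\rho\phi_t)\exp(-\rho X_t-2\rho^2\beta_t^2)\,\mathbf 1\{|\xi_t|\le1/T\}.$$
We claim that $\mathbb E_{y_t}[r_tD_t]\le1+1/T$.

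In case (I), $\beta_t$ and $\phi_t$ have mean zero, while $\beta_t\phi_t$ and $\beta_t^2$ do not depend on $b_t$. Using (4) and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb E_{b_t}\big[(1+\beta_t)(1+\rho\phi_t)e^{-\rho X_t}\big]\le\mathbb E_{b_t}\big[(1+\beta_t)(1+\rho\phi_t-\rho\beta_t\phi_t+2\rho^2\beta_t^2)\big]=1+2\rho^2\beta_t^2.$$
This proves the claim in case (I).

In case (II), if $\beta_t=1$ then $\log(1+\rho\phi_t)\le\rho\phi_t\le\rho X_t+2\rho^2$. Hence $D_t\le1+\rho\phi_t(1-\beta_t)$. The variable $\xi_t$ does not depend on $y_t$. If $|\xi_t|>1/T$, then $D_t=0$. Otherwise $\mathbb E_{y_t}[r_tD_t]\le1+\rho g'_u\xi_t\le1+1/T$.

Iterating the claim gives $\mathbb E[\mathbf 1\{s_n=s'\}\prod_tD_t]\le e\,q_{i,n}(s,s')$. On $G_{i,n}\cap\{s_n=s'\}$,
$$\prod_t(1+\rho\phi_t)\le\exp\big(\rho T^\epsilon\sqrt B+2\rho^2B\big)\prod_tD_t\le e^{\lambda-1}\prod_tD_t,$$
because $\lambda=2+3\rho^2T^{2\epsilon}B$. ∎

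**Probes.** For $j<T$ and a set $\mathcal J\subseteq\{1,\dots,j\}$ of size at most $J$, consider the partial view
$$V=\big(\omega_{\le j},\;(s_{t-1},y_t)_{t\in\mathcal J},\;s_j\big).$$
A *probe at time $j$* is a product $FW$ of two variables bounded by $1$ in absolute value such that, for some such view, $F$ is a function of $(\kappa,V)$ and $W$ is a function of $(V,\omega_{>j},y_{>j})$. Thus $F$ may use the key and $W$ may use the future, but neither may use both.

**Lemma 7.** *Every probe at time $j$ satisfies $\big|\mathbb E[\Lambda_j\mathbf 1_{A_j}FW\phi_{j+1}]\big|\le2\delta$.*

*Proof.* Let $w_V(\kappa)=\mathbb E[\Lambda_j\mathbf 1_{A_j}\mid\kappa,V]$. The set $\{1,\dots,j\}\setminus\mathcal J$ consists of at most $J+1$ maximal intervals $(i,n]$. For each of them, $V$ determines $s_i$ and $s_n$. Given $(\kappa,V)$, the variables $y_t$ in different intervals are independent, each block being conditioned only on leading from $s_i$ to $s_n$.

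Bound $\mathbf 1_{A_j}$ by the product of the indicators $\mathbf 1_{G_{i,n}}$ of these intervals. By Lemma 6, each interval contributes a factor of at most $e^\lambda$. Each $t\in\mathcal J$ contributes at most $2$. So, almost surely,
$$0\le w_V\le(2e^\lambda)^{J+1}\le e^{3J\lambda}\le e^\ell.$$

Under $Q$, the key, the first $j$ episodes and $(\omega_{>j},y_{>j})$ are mutually independent. The expectation in the lemma therefore equals
$$\mathbb E\big[W\,b_{j+1}\,\mathbb E_\kappa[w_VFg_\kappa(z_{j+1})]\big].$$
Given $V$, the arm $x_{j+1}$ is fixed and $z_{j+1}\sim p_{x_{j+1}}$. Assumption 1, applied to $w_VF/(1+\mathbb E_\kappa w_V)$, bounds the absolute value by $\delta\,(1+\mathbb Ew_V)\le2\delta$. ∎

**Lemma 8.** $P(A_T^c)\le1/T$.

*Proof.* There are at most $T^2$ pairs $i<n$, so it suffices to prove $P(A_{n-1}\setminus G_{i,n})\le T^{-3}$ for each. Fix a pair and use end time $n$. For $i\le j\le n$, put
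$$\tau_j=B^{-1}\sum_{i<t\le j}\beta_t^2,\qquad\sigma_j=B^{-1/2}\sum_{i<t\le j}X_t.$$
Let $L_0=1$ and $L_j=\Lambda_j\mathbf 1_{A_{j-1}}$ for $j\ge1$. Then
$$L_{j+1}=\Lambda_j\mathbf 1_{A_j}(1+\rho\phi_{j+1}),\qquad0\le\Lambda_j\mathbf 1_{A_j}\le L_j.\tag{5}$$
For variables $Y$ determined by $\kappa$ and the first $n$ episodes, $\mathbb E[L_nY]=\mathbb E_P[\mathbf 1_{A_{n-1}}Y]$.

Suppose that $Y\ge0$ and that, at every time before $n$, $Y$ is a sum of at most $k$ probes. Telescoping with (5) and Lemma 7 gives
$$\mathbb E[L_jY]\le\mathbb EY+2Tk\delta\qquad(j\le n).\tag{6}$$

To recognize probes at a time $j<n$, note that $s_n$ and all the episodes after $j$ are functions of $(s_j,\omega,y_{>j})$. So a factor $\beta_t$ can be placed in $W$ whenever $t>j$ or $t\in\mathcal J$.

*Step 1: the squared weights.* The variable $\tau_n^J$ expands into at most $T^J$ probes. By (6) and Lemma 5, for large $T$,
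$$\mathbb E[L_j\tau_n^J]\le(24J)^JT^{-\epsilon J}+2T^{J+1}\delta\le T^{-p-5}\qquad(j\le n).\tag{7}$$
In particular, $P(A_{n-1},\ \tau_n>1)\le T^{-5}$.

*Step 2: the terms $\xi_t$.* Only case (II) needs an argument. There $\xi_t=\xi_t(I)$ lies in $[-1,1]$, and for each fixed $I'$ the variable $\xi_t(I')$ is a function of $(\omega,s_{t-1},s_n)$. Thus
$$\xi_t^2=\sum_{I'\in\mathcal I}\mathbf 1\{I=I'\}\,\xi_t(I')^2$$
is a sum of $|\mathcal I|$ probes.

The function $\nu(\zeta)=\mathbb E_b[b\,r_t\mathbf 1\{r_t\le e^M\}]$ is admissible in Assumption 2, and under $Q$ the index $I$ is independent of the run. Hence $\mathbb E\xi_t^2\le T^{-7}$, and (6) gives $\mathbb E[L_n\xi_t^2]\le3T^{-7}$. Markov's inequality and a union bound give
$$P\big(A_{n-1},\ \max_t|\xi_t|>1/T\big)\le3T^{-4}.$$

*Step 3: the weighted sum.* Choose a constant $D=D(p)$ such that $U(\sigma)=\sigma^p+D$ satisfies $p^2(|\sigma|+2)^{p-2}\le U(\sigma)/2$ for all real $\sigma$. Define the potential
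$$\Phi_j=(1-\tau_j/2)\,U(\sigma_j).$$
By Taylor's formula, the convexity of $U$ and (4),
$$(1+\rho\phi_{j+1})U(\sigma_{j+1})=U(\sigma_j)+\phi_{j+1}\big[\rho U(\sigma_j)+B^{-1/2}\beta_{j+1}U'(\sigma_j)\big]+\mathcal E_j,$$
where $0\le\mathcal E_j\le\frac12(\tau_{j+1}-\tau_j)U(\sigma_j)$. Multiply by $1-\tau_{j+1}/2$. Since $(1-\tau_{j+1}/2)\mathcal E_j\le\mathcal E_j$, we obtain the pointwise inequality
$$(1+\rho\phi_{j+1})\Phi_{j+1}\le\Phi_j+\phi_{j+1}\Gamma_j,\tag{8}$$
where
$$\Gamma_j=(1-\tau_{j+1}/2)\big[\rho U(\sigma_j)+B^{-1/2}\beta_{j+1}U'(\sigma_j)\big].$$

Write $X_t=2\beta_t\psi_t$, with $\psi_t=\phi_t/(2+2\rho\phi_t)\in[-1,1]$. Then $\Gamma_j$ is a polynomial in the $\beta_t$ with $t\le j+1$ and the $\psi_t$ with $t\le j$. For large $T$, the absolute values of its coefficients sum to at most $T^{p+2}$.

Each monomial involves at most $p+1\le J$ episodes up to time $j$. It is therefore a probe at time $j$, with the $\psi_t$ in $F$ and the $\beta_t$ in $W$. Combining (5), (8) and Lemma 7,
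$$\mathbb E[L_{j+1}\Phi_{j+1}]\le\mathbb E[L_j\Phi_j]+\mathbb E[L_j\Phi_j^-]+2T^{p+2}\delta,$$
where $\Phi^\pm=\max\{\pm\Phi,0\}$.

The potential is negative only if $\tau_j>2$, and $U(\sigma_j)\le T^{p+1}$ for large $T$. Hence $\Phi_j^-\le T^{p+1}\tau_n^J$, and (7) gives $\mathbb E[L_j\Phi_j^-]\le T^{-4}$.

Since $\mathbb E[L_i\Phi_i]\le D$, summing over $j$ yields $\mathbb E[L_n\Phi_n^+]\le D+1$. If $\tau_n\le1$ and $\sigma_n>T^\epsilon$, then $\Phi_n\ge T^5/2$. Therefore
$$P(A_{n-1},\ \tau_n\le1,\ \sigma_n>T^\epsilon)\le2(D+1)T^{-5}.$$

For large $T$, the three bounds sum to at most $T^{-3}$. ∎

**End of the proof.** For (a), apply Lemma 7 at time $t-1$ with $F=1$ and $W=b_t$. Together with Lemma 8, this gives
$$\mathbb E_P\,g_\kappa(z_t)=\mathbb E[\Lambda_{t-1}b_t\phi_t]\le2\delta+P(A_{t-1}^c)\le2/T.$$
For (b), Lemma 8 and Lemma 6 with $i=0$, $n=t$ give
$$P(\hat\kappa=\kappa)\le1/T+e^\lambda Q(\hat\kappa=\kappa)=1/T+e^\lambda/|\mathcal K|.\qquad∎$$

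### B.3. Proof of Corollary 1

Take $\ell=d/4$. By Parseval's identity, the left side of Assumption 1 is at most $2^{-d/2}(\mathbb E_\kappa w^2)^{1/2}\le2^{-d/2}e^{\ell/2}\le2^{-d/4}$. For small $c$ this is at most $T^{-C_\epsilon}$, and the range of $T$ forces $d$ to be large.

If $S<cd/(\rho^2T^{3\epsilon})$, then $\lambda\le2+3cd\le\ell/C_\epsilon$. Theorem 1(b) then bounds the success probability by $1/T+e^{d/4}2^{-d}<1/2$. ∎

### B.4. Proof of Theorem 2

An arm of the net takes $O(d\log T)$ bits, and a stored episode takes $O((m+1)\log T)$ bits. Let $C_0$ be a large absolute constant. If $N<C_0d\log T$, the claim follows from $\mathfrak R\le T$. Otherwise, Algorithm 1 with $n_{\max}=\lfloor N/(C_0\log T)\rfloor$ fits in $S$ bits.

With probability $1-O(1/T)$, all noise coordinates lie in $[-T,T]$. On that region, the log-weights (2) are $T^2$-Lipschitz in $\gamma$. The truncated weight is bounded by $\sqrt T$ and is $\sqrt T$-Lipschitz in the log-weight. Rounding therefore changes (1) by $O(1/T)$.

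Given the past, the episodes of an epoch are i.i.d. By Lemma 1, a union bound over the net and the Lipschitz property of $\mu$, the arm chosen after an epoch of length $n$ has expected gap $O(\sqrt{L/n})$. Summing over the epochs and the final phase,
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(1+\sqrt{Ln_{\max}}+T\sqrt{L/n_{\max}}\Big)=O\Big(T\log T\sqrt{d/N}\Big).\qquad∎$$

### B.5. Proof of Theorem 3

Let $\epsilon=\eta/6$, take the constants of Appendix A, and put $\bar N=\max\{N,d\}$. We choose the family as follows.

- If $N=T$, use the plain family. All noise is persistent and payoffs are binary, so any agent can be simulated by one that stores all payoffs. We may thus take $S=T$ and $M=1$.
- If $N<T$ and $m'<T^\epsilon$, use the plain family. Since $m+1\le2m'+2$, we have $S/M=N(m+1)\le4NT^\epsilon$.
- If $N<T$ and $m'\ge T^\epsilon$, use the masked family. By Lemma 3, $S/M\le4N(m')^\epsilon\le4NT^\epsilon$.

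In every case, $\lceil S/M\rceil\le5\bar NT^\epsilon$. Set $\rho=T^{-3\epsilon}\sqrt{d/\bar N}$, which is at most $1/2$ for large $d$. Then
$$\lambda\le2+15\,d\,T^{-2\epsilon}\le2+15\,d^{1-2\epsilon}\le d^{1-\epsilon}/C_\epsilon.$$
By Lemma 2, Theorem 1 applies. Part (a) and Lemma 4 show that the regret, averaged over the key, is at least
$$\frac{T\rho}2\Big(T^{-2\epsilon}-\frac2T\Big)\ge T^{1-6\epsilon}\sqrt{d/\bar N}=T^{1-\eta}\min\Big\{1,\sqrt{d/N}\Big\}.$$
Some key has expected regret at least this large. ∎

### B.6. Proof of Corollary 2

Sufficiency follows from Theorem 2. For necessity, Theorem 3 gives $\min\{1,\sqrt{d/N}\}\le T^{o(1)}\sqrt{d/T}$. The right side tends to zero because $T\ge d^2$. Hence $N\ge T^{1-o(1)}$. ∎

### B.7. Proof of Theorem 4

Since $\|\Delta\|\le1/2$, we have $\mathbb Ew_{<K}^2\le2$ and $\mathbb Ew_{\ge K}^2\le2/K!$. Both empirical means of a group therefore have variance at most $2/n_0$. By Chebyshev's inequality, each is within $2\sqrt{2/n_0}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, each median has the same accuracy except with probability $e^{-G/8}\le e^{-L}$.

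A union bound over the net shows that the arm chosen after an epoch of length $n$ has expected gap $O(\sqrt{L/n})$. This bound is trivial when $n<G$. Summing over epochs gives regret $O(\sqrt{LT})$.

The algorithm keeps at most $G\binom{d+K}K$ sums and $G+T/K!$ episodes. With probability $1-O(1/T)$, all noise coordinates are at most $3\sqrt{\log T}$ in absolute value. On that region, the monomials, the coefficients of $w_{<K}$, and the weights and their gradients are bounded by $\exp(\mathrm{poly}(d,K,\log T))$. So $\mathrm{poly}(d,K,\log T)$ bits per number keep the rounding error below $1/T$.

Finally, let $\log T=d^\alpha$ and $K=\lceil\log T/\log d\rceil$. Then $\log K!=(\alpha+o(1))\log T$, and
$$\log\binom{d+K}K\le K\log\big(e(1+d/K)\big)=(1-\alpha+o(1))\log T.\qquad∎$$
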